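# Provable Limits of Second-Order Random Walks for Graph Learning: Exploration Is Quadratic or Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

Random walks that remember their previous step are a standard tool in graph learning, from node2vec to random walk neural networks. In this work, we determine how long such walks can take to explore a graph. We prove that every local second-order rule has worst-case cover time either $\Theta(n^2)$ or $2^{\Theta(n)}$ on bounded-degree graphs, and we classify the rules in common use. In particular, node2vec is exponential whenever its in-out parameter differs from 1. The non-backtracking minimum-degree walk is also exponential, although each of its two ingredients is polynomial alone. On almost every tree, it needs $\exp(n^{1/4+o(1)})$ steps. Finally, we give a closed-form correction that backtracks only at leaves and covers every graph in $O(n^2)$ expected steps, which is optimal among local rules.

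## 1 Introduction

Many graph learning methods see their input through random walks. DeepWalk and node2vec fit embeddings to the vertices that co-occur along walks (Perozzi et al., 2014; Grover & Leskovec, 2016). Random walk neural networks pass a record of the walk to a sequence model (Tönshoff et al., 2023; Kim et al., 2025). A walk can relate two distant parts of a graph only by visiting both, so its cover time governs the cost of long-range prediction.

For memoryless walks this cost is well understood. Simple random walk covers any connected $n$-vertex graph in $O(n^3)$ steps (Aleliunas et al., 1979). Weighting each edge by the inverse of the smaller degree of its endpoints improves this to $O(n^2)$ (David & Feige, 2018).

The walks used in practice, however, often depend on the previous vertex. In node2vec, returns and moves within triangles are reweighted. Kim et al. (2025) adopt the minimum-degree weights for their quadratic guarantee, and also forbid backtracking, which helps in their experiments. The memoryless bounds apply to neither walk. To our knowledge, it was not known whether either has polynomial cover time. This leads to the question:

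> *Which walks with one step of memory explore every graph efficiently?*

**Our contributions.** We start from an idea of Wei & Kim (2026), who model a reasoning policy as a Markov chain on directed edges. In their analysis, a policy that treats the two directions of a small gadget differently needs exponential time to retreat through a chain of such gadgets. Their policy is trained to prefer a known forward direction. The walks of graph learning are isomorphism invariant and have no such direction, but we show that the graph itself can supply one. We obtain the following.

- We prove a gap theorem. If a local rule has a gadget that is easier to cross one way than the other, its worst-case cover time on bounded-degree graphs is $2^{\Theta(n)}$. Otherwise it is $\Theta(n^2)$.
- We classify all combinations of node2vec parameters and degree-based edge weights. Both walks above are exponential, and the second is superpolynomial on almost every tree.
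- We give a non-backtracking local rule with cover time $O(n^2)$ on all graphs, with no bound on the degree.

The intuition is that renormalizing the transition probabilities after a second-order adjustment slightly distorts the stationary measure. For memoryless walks, the normalizing constants cancel along any path. With memory they can accumulate instead. Our corrected rule removes backtracking without introducing this distortion.

Complete proofs appear in the appendices.

## 2 Related Work

**Local rules for fast exploration.** Ikeda et al. (2009) obtain cover time $O(n^2\log n)$ from the degrees of neighbors, and prove an $\Omega(n^2)$ lower bound for memoryless walks. Abdullah et al. (2015) propose the minimum-degree rule, and David & Feige (2018) prove their conjecture that it attains $O(n^2)$. We use the latter paper's spanning tree lemma.

**Second-order walks.** Fasino et al. (2023) characterize hitting and return times of second-order walks, and Hermon (2019) compares the unweighted non-backtracking walk with reversible chains. For node2vec, Meng & Masuda (2020) study diffusion speed, Schroeder & Stegehuis (2025) compute stationary distributions on household models, and Avena et al. (2026) study stationarity, regularity and recurrence. Our focus is the worst case over graphs, for all local rules at once.

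**Avoiding backtracking without bias.** Suppressing returns while preserving a stationary measure is an established idea in Monte Carlo sampling (Neal, 2004; Lee et al., 2012; Diaconis & Miclo, 2013). Our corrected kernel is Durbin's (1967) formula for sampling two units with prescribed inclusion probabilities. What we add is its cover time guarantee. The energy argument behind it is related to the comparison of a chain with its symmetrization (Gaudillière & Landim, 2014).

**Directional traps.** Our lower bounds adapt the gadget chains of Wei & Kim (2026). Slowdown by a random potential goes back to Sinai (1982), and Szász & Tóth (1984) study one-dimensional walks with directional memory in random environments.

## 3 Problem Formulation

### 3.1 Walks on edge states

Graphs are finite, simple and connected, with at least two vertices, and $d_v$ is the degree of $v$. A *state* is a directed edge, and the walk *visits* its head.

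A *second-order walk* specifies at each vertex $v$ a stochastic matrix $K_v$ indexed by the edges at $v$. After arriving along $e$, the walk leaves along $f$ with probability $K_v(e,f)$. We require $K_v(e,f)>0$ for $e\ne f$, while the return probability $K_v(e,e)$ may be zero. Unless the graph is a cycle, this chain is irreducible (Lemma 1). We write $\mu$ for its stationary measure, defined up to scale.

A *local rule* of radius $r\ge1$ determines $K_v$ from the rooted subgraph induced by the vertices within distance $r$ of $v$, consistently under isomorphisms.

The *cover time* $\operatorname{cov}(G)$ is the expected time to visit all vertices, maximized over the initial state. We write $\operatorname{cov}_\Delta(n)$ for its maximum over graphs with at most $n$ vertices and maximum degree at most $\Delta$.

### 3.2 Standard rules

Fix a positive symmetric function $\varphi$ and parameters $p\in(0,\infty]$ and $q\in(0,\infty)$. Give the edge $vx$ conductance $c_{vx}=\varphi(d_v,d_x)$. The *standard rule* $(\varphi,p,q)$ returns at leaves, and elsewhere sets

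$$
K_v(uv,vx)\ \propto\ c_{vx}\cdot
\begin{cases}
1/p & x=u,\\
1 & x\text{ is adjacent to }u,\\
1/q & \text{otherwise.}
\end{cases}
$$

These rules have radius 2 and include the following.

| Walk | $\varphi(d,d')$ | $p$ | $q$ |
|---|---|---|---|
| DeepWalk | $1$ | $1$ | $1$ |
| node2vec | $1$ | any | any |
| Non-backtracking | $1$ | $\infty$ | $1$ |
| Minimum-degree | $1/\min(d,d')$ | $1$ | $1$ |
| Non-backtracking minimum-degree (NB-MD) | $1/\min(d,d')$ | $\infty$ | $1$ |

### 3.3 Comparison with memoryless walks

For any positive conductances $c$, let $C_v=\sum_{e\ni v}c_e$, let $w_v(e)=c_e/C_v$, and let $M=\sum_vC_v$. Write $R(u,v)$ for effective resistance.

**Theorem 1** (Warm-up: walks that preserve conductances). *Consider an irreducible second-order walk. Suppose that, for some conductances $c$ and some $\Lambda\ge1$:*

1. *$c_e/\Lambda\le\mu(a)\le\Lambda c_e$ for both orientations $a$ of every edge $e$;*
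2. *$K_v(e,f)\le\Lambda w_v(f)$ for all $e,f$, and $K_v(e,f)\ge w_v(f)/\Lambda$ for $e\neq f$.*

*Then from any state with head $u$, the expected time to visit $v\neq u$ is $O_\Lambda(M R(u,v))$. Hence, for every spanning tree $S$,*

$$\operatorname{cov}(G)=O_\Lambda\Big(M\sum_{uv\in S}R(u,v)\Big).$$

For example, node2vec with $q=1$ and any fixed $p$ has symmetric kernels and uniform $\mu$. Its cover time is therefore $O(n|E|)$. The only reducible case, a cycle with $p=\infty$, is covered in $n$ steps.

## 4 Main Results

### 4.1 Notation

A *gadget* $\Gamma$ is a finite connected graph with a marked left vertex and a marked right vertex. To *chain* gadgets, join the right vertex of each to the left vertex of the next by an edge, called a *port*.

Apply a local rule to the two-way infinite chain of copies of $\Gamma$. Let $T_+$ be the probability that a walk entering a copy through its left port first leaves through its right port. Define $T_-$ in the same way from right to left. Both are positive, since the walk can follow a simple path across the copy.

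The *gain* of $\Gamma$ is $T_+/T_-$. We call $\Gamma$ a *diode* if its gain is not 1.

```
         o                         o         o   o
         |                         |          \ /
    o    z                         o     o     o
     \  / \                        |     |     |
  --- x --- y ---       --- v1 -- v2 -- v3 -- v4 ---

   (a) node2vec                    (b) NB-MD
```

*Figure 1. Two diodes. The dangling edges are the ports.*

### 4.2 A gap for local rules

**Theorem 2** (Quadratic or exponential). *Fix a local rule.*

1. *If it has no diode, then $\operatorname{cov}_\Delta(n)=\Theta(n^2)$ for every $\Delta\ge3$.*
2. *If it has a diode whose chain has maximum degree $\Delta_0$, then $\operatorname{cov}_\Delta(n)=2^{\Theta(n)}$ for every $\Delta\ge\Delta_0$.*

*In the second case there is also an $\eta>0$ with the following property. For all large $n$, some graph with at most $n$ vertices and maximum degree at most $\Delta_0$ has vertices $x,y$ such that, from every initial state,*

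$$\mathbb P(\text{the walk visits both }x\text{ and }y\text{ within }t\text{ steps})\le t\,2^{-\eta n}.\tag{1}$$

*Constants may depend on the rule and on $\Delta$.*

Thus a chain of identical gadgets is a complete obstruction. If a rule is superquadratic on any bounded-degree family, it is exponential on such a chain.

### 4.3 Classification of the standard rules

Call $\varphi$ *flat* if it is constant on the pairs $(d,d')$ with $d\ge3$ and $d'\ge2$.

**Theorem 3** (Classification). *The standard rule $(\varphi,p,q)$ has no diode if and only if $q=1$ and either $p=1$ or $\varphi$ is flat.*

**Corollary 1.** *For every $p$, node2vec has polynomial worst-case cover time if and only if $q=1$. For $q\ne1$, it takes $2^{\Omega(n)}$ steps on some planar graphs of maximum degree 4. NB-MD takes $2^{\Omega(n)}$ steps on some trees of maximum degree 3.*

### 4.4 Typical trees

The slowdown of NB-MD does not require an adversarial graph.

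**Theorem 4** (Almost every tree). *Let $G$ be a uniformly random tree on $n$ labeled vertices. With probability tending to 1, NB-MD has $\operatorname{cov}(G)=\exp(n^{1/4+o(1)})$.*

By comparison, the unweighted non-backtracking walk and the memoryless minimum-degree walk each cover every tree in $O(n^2)$ steps.

### 4.5 A balanced non-backtracking walk

Set $c_{uv}=1/\max\{2,\min(d_u,d_v)\}$. The *balanced walk* returns at leaves and passes straight through vertices of degree 2.

At a vertex $v$ of degree at least 3, let $h_v(e)=1/(1-2w_v(e))$. Set $K_v(e,e)=0$ and

$$
K_v(e,f)=\frac{w_v(f)\,\big(h_v(e)+h_v(f)\big)}{1+\sum_{e'\ni v}w_v(e')h_v(e')}\qquad(f\ne e).\tag{2}
$$

Like NB-MD, this rule uses only the degrees of the current vertex and its neighbors, and a step costs $O(d_v)$ operations.

**Theorem 5** (Optimal non-backtracking exploration). *The balanced walk has $\operatorname{cov}(G)=O(n^2)$ on every $n$-vertex graph, with an absolute constant. Every local rule has $\operatorname{cov}_3(n)=\Omega(n^2)$.*

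### 4.6 Separation in long-range prediction

Give two vertices $x,y$ labels $\ell_x,\ell_y\in\{-1,1\}$. A *walk-averaging model* outputs $\mathbb E[F]$, where $F\in[-1,1]$ is any function of the graph, a $t$-step walk, and the labels that the walk visits. The initial distribution is arbitrary but does not depend on the labels. The model's *margin* is the minimum of $\ell_x\ell_y\,\mathbb E[F]$ over the four labelings.

**Corollary 2.** *For every rule with a diode, there are bounded-degree instances on which margin $1/2$ requires $t=2^{\Omega(n)}$. With the balanced walk, $t=O(n^2)$ suffices on every instance.*

*Proof.* Take the vertices in (1) and draw the labels independently and uniformly. Given a walk that misses $x$ or $y$, the product $\ell_x\ell_yF$ has mean zero. The margin is therefore at most $t2^{-\eta n}$.

For the balanced walk, take $t=\lceil2\operatorname{cov}(G)\rceil$. Let $F$ be the product of the labels if both are seen, and zero otherwise. Markov's inequality gives margin at least $1/2$. ∎

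## 5 Overview of Proofs

### 5.1 Proof sketch of the gap theorem

The gain of a gadget is the ratio of the stationary masses on its ports. Chaining a diode therefore creates edges of exponentially small mass, which the walk rarely crosses.

For the converse, take any graph and any two vertices $x,y$. Attaching short paths at $x$ and $y$ turns the whole graph into a gadget. If there are no diodes, then $x$ and $y$ have comparable mass in the modified graph. A flux identity shows that the modification changes their mass ratio by at most a constant factor. Hence $\mu$ is within a constant factor of uniform, and Theorem 1 applies.

### 5.2 Proof sketch of the classification

Each kernel $K_v$ of a standard rule is reversible for explicit weights on the edges at $v$. On our gadgets these local weights fit together, so the gain is a short product of normalizing constants. Three gadgets cover all the exponential cases.

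### 5.3 Proof sketch for typical trees

A typical path in a random tree has length of order $\sqrt n$. Reversing a segment between two vertices of degree 2 preserves the law of the tree and inverts the gain of the segment. The logarithm of $\mu$ along the path is thus a sum with independent signs, and it fluctuates by about $n^{1/4}$.

## 6 Worked Examples

The gains in Figure 1 can be checked by hand. A pendant tree always sends the walk back along the edge by which it entered.

In Figure 1(b), the left, right and pendant edges at $v_2$ have conductances $\frac12,\frac13,\frac12$. The walk crosses $v_2$ rightward with probability $\frac25+\frac35\cdot\frac25=\frac{16}{25}$, and leftward with probability $\frac12+\frac12\cdot\frac35=\frac45$. At $v_4$ the corresponding probabilities are $\frac{21}{25}$ and $\frac7{10}$. The vertices $v_1$ and $v_3$ are symmetric, so the gain is $\frac45\cdot\frac65=\frac{24}{25}$.

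For Figure 1(a), equation (7) gives gain $\frac{24}{25}$ at $(p,q)=(1,2)$ and $\frac{15}{14}$ at $(p,q)=(1,\frac12)$. In the first setting, the stationary mass falls by a factor exceeding $10^{17}$ across 1,000 gadgets, or 5,000 vertices.

## 7 Conclusion

We have shown that local second-order walks have only two worst-case behaviors on bounded-degree graphs, and that two widely used walks are exponential. Preserving the stationary measure restores the optimal quadratic bound while still avoiding backtracking.

These are asymptotic statements about long-range exploration. They do not preclude good performance with short restarted walks, or with architectures that combine different walks nonlinearly.

## Appendix A. Stationary Measures and Gains

Let $P$ be the transition matrix on states. Stationarity gives, for all states $a,b$ and all $i\ge0$,

$$P^i(a,b)\le\mu(b)/\mu(a).\tag{3}$$

A *forward move* is either a move with $f\ne e$ or the return at a leaf. For a fixed local rule and degree bound there are finitely many rooted balls. All forward moves then have probability bounded below by a positive constant.

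**Lemma 1.** *If $G$ is not a cycle, every state can be reached from every other by forward moves.*

*Proof.* The chain that chooses a forward move uniformly is doubly stochastic. Each weak component of its transition graph is therefore strongly connected.

At a vertex of degree $d\ne2$, all incoming and outgoing states lie in one weak component. This is immediate for $d=1$. For $d\ge3$, the moves form $K_{d,d}$ minus a perfect matching, which is connected.

Every edge lies on a path, possibly closed, whose interior vertices have degree 2 and whose ends do not. Each orientation of that path links the components of its two ends. Since $G$ is connected, there is only one component. ∎

**Lemma 2.** *The two orientations of a bridge $e$ have the same mass, denoted $\mu(e)$. Suppose a connected induced subgraph is joined to the rest of $G$ by exactly two edges, a left bridge $e$ and a right bridge $f$. Then its crossing probabilities satisfy $T_+/T_-=\mu(f)/\mu(e)$.*

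*Proof.* Normalize $\mu$ to a probability measure. Crossings of a bridge alternate in direction, so the two directions have equal long-run frequencies. Complete crossings of the subgraph also alternate, and their frequencies are $\mu(e)T_+$ and $\mu(f)T_-$. ∎

Call a positive weighting $m$ of undirected edges *balanced at $v$* if $m(e)K_v(e,f)=m(f)K_v(f,e)$ for all edges $e,f$ at $v$.

**Lemma 3.** *A weighting balanced at every vertex, assigned to both orientations of each edge, is stationary. If a weighting of a gadget and its ports is balanced at every vertex of the gadget, then the gain is $m(\text{right port})/m(\text{left port})$.*

*Proof.* Balance gives $\sum_em(e)K_v(e,f)=m(f)$, which is stationarity. For the second claim, end each port at a leaf, keep the kernels of the gadget unchanged, and apply Lemma 2. ∎

## Appendix B. Proof of Theorem 1

In this section, $\lesssim$ hides factors that depend only on $\Lambda$. Let $A$ and $B$ be the sets of states with heads $u$ and $v$. Let $g(a)$ be the expected number of visits to $A$, counting time zero, before the walk from $a$ enters $B$. Put $g^*=\max_{a\in A}g(a)$.

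**Energy of $g$.** At a vertex $x$, let $I_e$ and $O_e$ be the values of $g$ on the incoming and outgoing orientations of $e$. Write $\mu(e\to x)$ for the mass of the incoming orientation, and define

$$
\mathcal E_x=\sum_{e,f\ni x}\mu(e\to x)K_x(e,f)(I_e-O_f)^2,\qquad \mathcal E=\sum_x\mathcal E_x.
$$

We have $g=0$ on $B$ and $g-Pg=\mathbf 1_A$ outside $B$. By stationarity,

$$\mathcal E=2\langle g,g-Pg\rangle_\mu=2\sum_{a\in A}\mu(a)g(a)\lesssim C_u\,g^*.\tag{4}$$

**Passing to vertices.** Let $\psi_e=(I_e+O_e)/2$, which is the same at both endpoints of $e$. Let $\bar\psi_x=\sum_{e\ni x}w_x(e)\psi_e$. Since $2(\psi_e-\psi_f)=(I_e-O_f)-(I_f-O_e)$, the lower bounds on $\mu$ and $K_x$ give

$$
\sum_{e\ni x}c_e(\psi_e-\bar\psi_x)^2=\frac12\sum_{e\ne f}\frac{c_ec_f}{C_x}(\psi_e-\psi_f)^2\lesssim\mathcal E_x.
$$

For $e=xy$ we have $(\bar\psi_x-\bar\psi_y)^2\le2(\psi_e-\bar\psi_x)^2+2(\psi_e-\bar\psi_y)^2$. Summing over edges and applying the Dirichlet principle yields

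$$(\bar\psi_u-\bar\psi_v)^2\le R(u,v)\sum_{xy\in E}c_{xy}(\bar\psi_x-\bar\psi_y)^2\lesssim R(u,v)\,\mathcal E.$$

**The two endpoints.** At $v$, every $I_e$ is zero. Stationarity and Jensen's inequality give $\mathcal E_v\gtrsim\sum_fc_fO_f^2\ge C_v\bar\psi_v^2$. As $R(u,v)\ge1/C_v$, it follows that $\bar\psi_v^2\lesssim R(u,v)\mathcal E$. Hence $\bar\psi_u^2\lesssim R(u,v)\mathcal E$ as well.

At $u$, every $I_e$ is at least 1, so $\bar\psi_u\ge1/2$. Also

$$I_e=1+\sum_fK_u(e,f)O_f\le1+2\Lambda\bar\psi_u,$$

so $g^*\lesssim\bar\psi_u$. Together with (4), this gives $g^*\lesssim C_uR(u,v)$.

**From visits to time.** Let $t_f$ be the expected duration of an excursion from $u$ back to $u$ that begins along $f$. Kac's formula says that the sum of the $t_f$, weighted by the masses of the outgoing states, is the total mass of $\mu$. Thus $\sum_fc_ft_f\lesssim M$. From any state in $A$, the expected return time to $A$ is

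$$\sum_fK_u(e,f)t_f\lesssim M/C_u.$$

The time to reach $v$ is at most the total duration of the excursions begun before $v$ is reached. By the strong Markov property, its expectation is $\lesssim g^*M/C_u\lesssim MR(u,v)$.

The cover bound follows by visiting vertices in the order of a tour that traverses each edge of $S$ twice. ∎

## Appendix C. Proof of Theorem 2

Fix a rule of radius $r$. Here $\gtrsim$ and $\asymp$ hide factors that depend only on the rule and the degree bound.

### C.1 Rules with a diode

Mirroring a gadget inverts its gain, so we may take a diode $\Gamma$ of gain $\gamma<1$. Chain $j$ copies of $\Gamma$, followed by $j$ mirrored copies.

All but $O(r)$ copies have the same kernels as in the corresponding infinite chain. The exceptions lie near the ends or the middle, and their crossing probabilities are bounded below independently of $j$. By Lemma 2, the mass of the middle port is $O(\gamma^j)$ times that of the first port, and likewise of the last.

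Let $x$ be the left endpoint of the first port and $y$ the right endpoint of the last. A walk that visits both must cross one of these two ports inward, and afterwards cross the middle port. By (3), the strong Markov property and a union bound, this happens within $t$ steps with probability $O(t\gamma^j)$. The graph has $O(j)$ vertices, which proves (1) and the exponential lower bound.

For the upper bound, any vertex can be reached from any state by at most $\Delta n$ forward moves. This follows from Lemma 1, and is clear on cycles. Such a sequence has probability $2^{-O(n)}$, so the cover time is $2^{O(n)}$.

### C.2 Opening an edge

Call a cycle *short* if its length is at most $2r+1$.

**Lemma 4.** *Suppose $G$ is not a cycle, and $e=uv$ is neither a bridge nor on a short cycle. The gadget $G-e$, with left vertex $u$ and right vertex $v$, satisfies*

$$\mu(v\to u)(1-T_+)=\mu(u\to v)(1-T_-)>0.$$

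*Proof.* The infinite chain of copies of $G-e$ is a covering graph of $G$. The cycle space of an induced ball of radius $r$ is generated by the fundamental cycles of a breadth-first tree, and these are short. So $e$ is either absent from the ball or a bridge of it, and the ball lifts isomorphically. The chain therefore has the same kernels as $G$.

Observe the walk on $G$ only when it crosses $e$. The result is a two-state chain, irreducible by Lemma 1. It repeats $v\to u$ with probability $T_+$ and repeats $u\to v$ with probability $T_-$. The claim is its balance equation. ∎

### C.3 Rules without a diode: upper bound

Let $G$ have maximum degree at most $\Delta$, and suppose first that it is not a cycle. Write $\mu(x)$ for the total mass of the states with head $x$.

**Step 1: nearby states have comparable mass.** By (3), if $b$ is reachable from $a$ by a bounded number of forward moves, then $\mu(b)\gtrsim\mu(a)$. It therefore suffices to compare the two orientations of each edge $e$.

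If $e$ is on no short cycle, its two masses are equal. This follows from Lemma 2 if $e$ is a bridge, and otherwise from Lemma 4 with $T_+=T_-$.

Now suppose $e$ is on a short cycle $Z$. Since $G$ is not a cycle, some edge $f$ outside $Z$ has an endpoint on $Z$. There are two cases.

- *The edge $f$ is on no short cycle.* From either orientation of $e$, follow $Z$ and leave along $f$. The reverse orientation of $f$ has the same mass. From it, follow $Z$ in the opposite direction to reach the reverse of the starting state.
- *The edge $f$ is on a short cycle $Z'$.* Then $Z\cup Z'$ is connected, has no leaves, is not a cycle, and has at most $4r+2$ edges. Lemma 1, applied to this subgraph, reverses $e$ by a bounded number of non-returning moves.

In both cases the two masses of $e$ are comparable.

**Step 2: attaching paths.** Fix $x,y$ at distance greater than $2r$; Step 1 handles closer pairs. Form $G'$ by attaching a pendant path with $r$ edges at each of $x$ and $y$. Let $\mu'$ be its stationary measure. We claim that $\mu'(x)\asymp\mu'(y)$.

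Regard $G'$ as a gadget whose marked vertices are the two tips, and consider a middle copy in a long finite chain. Its ports have equal mass because its gain is 1. The chain has maximum degree at most $\Delta+1$. By Step 1, the two edges joining this copy of $G$ to its pendant paths have comparable mass.

By Lemma 2, the ratio of these two masses depends only on the kernels at the vertices of $G$. These kernels are the same in the chain and in $G'$. The two edges thus have comparable mass in $G'$ too, and Step 1 gives the claim.

**Step 3: removing the paths.** Let $A$ and $B$ be the sets of states whose heads are within distance $r$ of $x$ and of $y$. These sets are disjoint. Let $\partial A$ and $\partial B$ be the directed edges leaving the two balls. Let $\theta(a)$ be the probability that the walk from $a$ enters $B$ before $A$, counting time zero.

Passages from $A$ to $B$ alternate with passages from $B$ to $A$. Equating their frequencies gives

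$$\sum_{a\in\partial A}\mu(a)\theta(a)=\sum_{a\in\partial B}\mu(a)(1-\theta(a)),$$

and both sides are positive by irreducibility. By Step 1,

$$\frac{\mu(x)}{\mu(y)}\asymp\frac{\sum_{a\in\partial B}(1-\theta(a))}{\sum_{a\in\partial A}\theta(a)}.\tag{5}$$

The same argument applies to $G'$. The right side of (5) is identical for the two graphs, because their boundary edges agree, as do their kernels outside the balls. Hence $\mu(x)/\mu(y)\asymp\mu'(x)/\mu'(y)\asymp1$.

**Conclusion.** The measure $\mu$ is within a constant factor of uniform, so Theorem 1 applies with $c\equiv1$. Since $M\le\Delta n$ and $R(u,v)\le1$ for adjacent vertices, $\operatorname{cov}(G)=O(n^2)$.

If $G$ is a cycle, invariance gives every vertex the same symmetric kernel. If its return probability is zero, the walk covers $G$ in $n$ steps. Otherwise the walk is irreducible with uniform $\mu$, and Theorem 1 applies again.

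### C.4 The quadratic lower bound

Take a connected cubic graph of girth greater than $2r+1$ (Erdős & Sachs, 1963), and remove an edge that lies on a cycle. By Lemma 4, the resulting gadget has $T_+,T_-\in(0,1)$. If it is a diode, Section C.1 applies with maximum degree 3.

Otherwise let $T=T_+=T_-$, and start at the middle of a chain of $j$ copies. Record the index $i$ and direction $\sigma\in\{-1,1\}$ of each port crossing. Away from the ends, $(i,\sigma)$ moves to $(i+\sigma,\sigma)$ with probability $T$, and to $(i,-\sigma)$ otherwise. Thus

$$i+\frac{T}{2(1-T)}\,\sigma$$

is a martingale with bounded increments. By optional stopping for its square, it takes $\Omega(j^2)$ expected steps to move by $j/4$. So every local rule has $\operatorname{cov}_3(n)=\Omega(n^2)$. ∎

## Appendix D. Proof of Theorem 3 and Corollary 1

Multiply the three weights in Section 3.2 by $q$. They become $q/p$ for a return, $q$ for a move within a triangle, and $1$ otherwise. Put $\kappa=1-q/p$. Let $D_v(e)$ be the total conductance of the edges at $v$ that form a triangle with $e$. At a non-leaf $v$, the normalizing constant of row $e$ is

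$$Z_v(e)=C_v-\kappa c_e+(q-1)D_v(e)>0.$$

The weight of a move is symmetric in the incoming and outgoing edges. Consequently,

$$m\text{ is balanced at }v\quad\text{if}\quad m(e)\propto c_eZ_v(e)\text{ over the edges }e\ni v.\tag{6}$$

Leaves impose no condition, so a balanced weighting always extends into pendant trees. We use such trees to give vertices the degrees required below.

If $\varphi$ is not flat, there are $d\ge3$ and $d_1,d_2\ge2$ with

$$\alpha:=\varphi(d,d_1)\ne\beta:=\varphi(d,d_2).$$

Otherwise, each $\varphi(d,\cdot)$ with $d\geq 3$ would be constant on $\{2,3,\dots\}$, and symmetry would make these constants equal.

### D.1 The diodes

**Case 1: $\varphi$ is not flat and $\kappa\ne0$.** Take a path $v_1v_2v_3v_4$ with ports at $v_1$ and $v_4$, and with degrees $d_1,d,d_2,d$. Give the $d-2$ remaining neighbors of $v_2$ degree $d_1$, and those of $v_4$ degree $d_2$.

From port to port, the conductances are $\alpha,\alpha,\beta,\beta,\alpha$. The total conductances at $v_2$ and $v_4$ are $C=(d-1)\alpha+\beta$ and $C'=\alpha+(d-1)\beta$. By (6) and Lemma 3, the gain is

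$$\frac{(C-\kappa\beta)(C'-\kappa\alpha)}{(C-\kappa\alpha)(C'-\kappa\beta)}.$$

The numerator minus the denominator is $-\kappa(d-2)(\alpha-\beta)^2\ne0$. For NB-MD, the choice $(d,d_1,d_2)=(3,2,3)$ gives Figure 1(b).

**Case 2: $\varphi$ is flat and $q\ne1$.** Scale the constant value of $\varphi$ to 1. Take a triangle $xyz$ with degrees $4,3,3$ and ports at $x$ and $y$. Attach a pendant path with two edges at each of $x$ and $z$. If $\varphi\equiv1$, single pendant edges suffice, as in Figure 1(a).

All edges at the triangle have conductance 1. Give the triangle edges weight 1, and give every other edge at a triangle vertex of degree $k$ weight $(k-\kappa)/(k-\kappa+q-1)$. This satisfies (6). With $s=2+q/p$, the gain is

$$\frac{s(s+q)}{s(s+q)+q-1}\ne1.\tag{7}$$

**Case 3: $\varphi$ is not flat, $\kappa=0$ and $q\ne1$.** Take a triangle $xyz$ whose vertices all have degree $d$. Give the other neighbors of $x$ degree $d_1$, and those of $y$ and $z$ degree $d_2$. Mark one such neighbor of $x$ as the left vertex, and one of $y$ as the right vertex.

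Let $\tau=\varphi(d,d)$. Set $m(e)/c_e=1$ on the triangle. On the other edges at a triangle vertex $v$, set

$$m(e)/c_e=\frac{C_v}{C_v+(q-1)\tau}.$$

At vertices off the triangle, $Z_v(e)$ does not depend on $e$, so these ratios extend unchanged. Both ports have conductance $\varphi(d_1,d_2)$, and the gain is

$$\frac{1+(q-1)\tau/C_x}{1+(q-1)\tau/C_y}.$$

This differs from 1 because $C_x-C_y=(d-2)(\alpha-\beta)\ne0$.

### D.2 The remaining rules

The cases left have $q=1$, with either $p=1$ or $\varphi$ flat. On any long finite chain of a fixed gadget, we find a balanced weighting whose ratios are bounded independently of the length. By Lemmas 2 and 3, the gain must then be 1.

If $p=q=1$, take $m=c$.

Now let $q=1$ and let $\varphi$ be flat with value 1. If the chain is a path, the gain is 1 by symmetry. Otherwise, call an edge *core* if one endpoint has degree at least 3 and the other has degree at least 2. Give every core edge weight 1.

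At a vertex of degree at least 3, all core edges have $c_eZ_v(e)=C_v-\kappa$. The other edges at that vertex lead to leaves, and we define their weights by (6).

Each remaining edge lies on a maximal path, possibly closed, whose interior vertices have degree 2. At least one end edge of this path is core. Propagate the weight from that end by (6). It can change only at the first and last interior vertices. If both end edges are core, the changes cancel by symmetry, so the assignment is consistent. Every weight is within a bounded factor of 1.

This proves Theorem 3. Corollary 1 follows from the diodes of Figure 1, the construction in Section C.1, and the example after Theorem 1. ∎

## Appendix E. Proof of Theorem 4

### E.1 Reduction to the stationary measure

On a tree, (6) defines a weighting balanced at every vertex, which is therefore $\mu$. For NB-MD, the local weights at a non-leaf $v$ are

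$$m_v(e)=c_e(C_v-c_e)\in[1/(2n),\,n].$$

Let $H=\log(\max\mu/\min\mu)$. We claim that, whenever $H\geq 3$,

$$\Omega(e^{H})\le\operatorname{cov}(G)\le4n^4e^{H}.\tag{8}$$

For the lower bound, start on the heaviest edge. Covering the tree requires crossing the lightest edge. By (3), this happens within $t$ steps with probability at most $2te^{-H}$.

For the upper bound, every state has mean return time at most $2ne^H$, and every forward move has probability at least $n^{-2}$. By Wald's identity, the walk reaches any given forward successor of its current state in expected time at most $2n^3e^H$. A tour around a planar drawing of the tree can start at any state, and visits all vertices in fewer than $2n$ forward moves. This proves (8).

It remains to show that $H=n^{1/4+o(1)}$ with probability tending to 1.

### E.2 Independent signs

Fix two labels, and let $x_0,\dots,x_L$ be the path between them. The logarithm of the ratio of the masses of its last and first edges is

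$$Y=\sum_{i=1}^{L-1}\xi_i,\qquad \xi_i=\log\frac{m_{x_i}(x_ix_{i+1})}{m_{x_i}(x_{i-1}x_i)},\qquad|\xi_i|\le3\log n.$$

Call $x_i$ a *cut* if $2\le i\le L-2$ and $x_i$ has degree 2. Both edges at a cut have conductance $1/2$, and $\xi_i=0$ there. A *block* is the part of the path strictly between consecutive cuts, together with its pendant trees.

Reversing a block between its two cuts preserves all degrees and all cuts. It negates the block's contribution to $Y$ and leaves the other contributions unchanged. These reversals are commuting involutions on labeled trees, so they preserve the uniform law. Conditional on the orbit under reversals,

$$Y\ \overset{d}{=}\ Y_0+\sum_j\varepsilon_jB_j.\tag{9}$$

Here the $\varepsilon_j$ are independent uniform signs and the $B_j$ are the absolute contributions of the blocks. The term $Y_0$ comes from the vertices before the first cut and after the last, or from the whole path if there is no cut.

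We use the standard Prüfer code for forests (Moon, 1970). Forests on $n$ labeled vertices with $k<n$ specified roots correspond to words of length $n-k$ whose last letter is a root. Each vertex occurs once for each of its children. In particular, there are $kn^{n-k-1}$ such forests.

Given a path with $k=L+1$ vertices, the rest of the tree is a uniform forest rooted on it. Counting paths and forests gives $\mathbb P(L+1=k)=\frac kn\prod_{i=2}^{k-1}(1-i/n)$, and hence

$$\mathbb P(L+1\ge k)=\prod_{i=2}^{k-1}(1-i/n).$$

Thus $L\le3\sqrt{n\log n}$ with probability $1-O(n^{-4})$, and $L\ge\sqrt n/\log n$ with probability $1-o(1)$.

### E.3 Upper bound on $H$

Condition on the path and on the last letter of the code. The other letters are independent and uniform, and each root is absent from them with probability at least $1/e$. Occupancy counts are negatively associated (Dubhashi & Ranjan, 1998). So any $b$ given roots all have children with probability at most $(1-1/e)^{b-1}$.

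Take $b=\lceil12\log n\rceil+1$ and apply a union bound over positions. With probability $1-O(n^{-4})$, every block and both end pieces contain $O(\log n)$ path vertices, and $L\le3\sqrt{n\log n}$.

This event is invariant under reversals. On it, $|Y_0|$ and all $B_j$ are $O(\log^2n)$. Hoeffding's inequality in (9) then gives $|Y|=O(n^{1/4}\log^3n)$ with probability $1-O(n^{-4})$.

Any two edges are the first and last edges of some path. A union bound over pairs of labels gives $H=O(n^{1/4}\log^3n)$ with probability $1-o(1)$.

### E.4 Lower bound on $H$

Say that the *pattern* occurs at $i$ if $x_i$ and $x_{i+4}$ are cuts, and $x_{i+1},x_{i+2},x_{i+3}$ carry the pendant trees of $v_2,v_3,v_4$ in Figure 1(b). The corresponding block has $B_j=\log(25/24)$.

The pattern uses five roots and six other vertices, and its only symmetry swaps two leaves. Write $(n)_j$ for the falling factorial. Given a path with $k$ vertices, the probability of the pattern at a given position $2\le i\le L-6$ is

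$$\frac{(n-k)_6}{2}\cdot\frac{(k-5)(n-11)^{n-k-7}}{k\,n^{n-k-1}}=\frac{e^{-11}}2+o(1).$$

At two disjoint positions, the joint probability is

$$\frac{(n-k)_{12}}{4}\cdot\frac{(k-10)(n-22)^{n-k-13}}{k\,n^{n-k-1}}=\frac{e^{-22}}4+o(1).$$

Both estimates are uniform for $\sqrt n/\log n\le L\le3\sqrt{n\log n}$. Apply Chebyshev's inequality to $\lfloor(L-3)/5\rfloor$ disjoint positions. With probability $1-o(1)$, the number $N$ of blocks with $B_j=\log(25/24)$ is $\Omega(\sqrt n/\log n)$.

The number $N$ is invariant under reversals. Condition on the orbit and on the signs of all other blocks. A sum of $N$ independent signs takes any one value with probability at most $N^{-1/2}$. By (9),

$$\mathbb P\big(|Y|\le n^{1/4}/\log n\big)\le O\big(1/\sqrt{\log n}\big)+o(1).$$

Since $H\ge|Y|$, the theorem follows from (8). ∎

## Appendix F. Proof of Theorem 5

**The kernel.** Fix a vertex $v$ of degree $d\ge3$, and drop the subscript $v$. Each incident conductance lies in $[1/d,1/2]$, so the edges other than $e$ have total conductance at least $2/3$. Hence $w(e)\le3/7$ and $1\le h(e)\le7$. The rows of (2) sum to one, because

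$$
\sum_{f\ne e}w(f)\big(h(e)+h(f)\big)=(1-2w(e))h(e)+\sum_fw(f)h(f)=1+\sum_fw(f)h(f).
$$

This quantity lies in $[2,8]$. Therefore $w(f)/4\le K(e,f)\le7w(f)$ for $f\ne e$. Moreover, $c_eK(e,f)$ is symmetric in $e$ and $f$.

At a vertex of degree 2, both conductances are $1/2$, so the same bounds and symmetry hold. At a leaf, $K(e,e)=w(e)=1$. By Lemma 3, $\mu=c$ is stationary. A cycle is covered in $n$ steps, and on every other graph Theorem 1 applies with $\Lambda=7$.

**The cover time.** First,

$$M\le2\sum_{uv\in E}\Big(\frac1{d_u}+\frac1{d_v}\Big)=2n.$$

Let $\rho(uv)=\min(d_u,d_v)$. We use the following lemma of David & Feige (2018): in a connected $n$-vertex graph, if $0\le W(e)\le\rho(e)$ for all edges and $\sum_eW(e)/\rho(e)=n-1$, then some spanning tree has total $W$-weight $O(n)$.

Let $W(e)$ be the effective resistance between the endpoints of $e$ under the conductances $1/\rho$. The first hypothesis follows from Rayleigh monotonicity, and the second is Foster's theorem.

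Our conductances are at least $1/(2\rho)$, so $R(u,v)\le2W(uv)$ for every edge $uv$. Some spanning tree $S$ therefore has $\sum_{uv\in S}R(u,v)=O(n)$, and Theorem 1 gives $\operatorname{cov}(G)=O(n^2)$.

The matching lower bound for every local rule was proved in Section C.4. ∎
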